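# A Note on the Exact Distance of Simulated Annealing from Equilibrium

Claude

*Autonomous unpublished manuscript*

Simulated Annealing lags behind the Gibbs distribution of its current temperature. For the lazy Metropolis chain on a finite set, with symmetric neighborhoods and strictly decreasing temperatures, we determine this lag in every $L^q$-norm up to a factor $1\pm\epsilon$. The formula holds in all but $O(L^4/(\epsilon\lambda))$ steps, with an absolute constant. Here $\lambda$ is the smallest spectral gap, and under logarithmic cooling $L$ is logarithmic in the number of states and of steps. For the schedule $T_t=\gamma/\ln t$ we also find the exact exponent of the $\chi^2$-distance from the worst start, for every instance and every $\gamma>0$. This replaces the bound $O(t^{-1/2})$ that Nolte and Schrader proved for one value of $\gamma$.

## 1 Introduction

Simulated Annealing, due to KIRKPATRICK ET AL. [11], minimizes a cost function by random local moves, and accepts uphill moves more rarely as time goes on. Its analysis usually rests on the chain staying close to equilibrium. We ask how close it actually is.

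An instance consists of a connected undirected graph on a set $\Omega$ of $n$ configurations and a nonconstant cost function $c$, shifted so that $\min c=0$. We write $\Omega_{\min}$ for the set of global minima, $c_{\max}$ for the largest cost and $\delta$ for the smallest positive cost. Each neighbor is proposed with probability $\alpha$, so degrees are at most $1/\alpha$. At inverse temperature $\beta=1/T$, the lazy chain moves from $f$ to a neighbor $g$ with probability

$$p_\beta(f,g)=\frac\alpha2\,e^{-\beta(c(g)-c(f))^+},$$

and otherwise stays at $f$. It is reversible for $\pi_\beta(f)=e^{-\beta c(f)}/Z_\beta$. Its spectral gap is denoted by $\lambda_\beta$.

A cooling schedule is a sequence $0\le\beta_1<\beta_2<\cdots$, with increments $\Delta_t=\beta_t-\beta_{t-1}$. It is *logarithmic* if $\beta_t=\ln(t)/\gamma$. The initial distribution $P(1)$ is arbitrary, and $P(t)=P(t-1)p_{\beta_t}$. With $|\cdot|_{q,\beta}$ the norm of $L^q(\pi_\beta)$, we study

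$$\ell_t=\frac{P(t)}{\pi_{\beta_t}}-1,\qquad \chi^2(t)=|\ell_t|_{2,\beta_t}^2=\sum_f\frac{(P(t)_f-\pi_{\beta_t}(f))^2}{\pi_{\beta_t}(f)}.$$

Let $H(f,g)$ be the minimum, over paths from $f$ to $g$, of the largest cost on the path. Put

$$d(f)=\min_{o\in\Omega_{\min}}H(f,o)-c(f),\quad D=\max_f d(f),\quad m_0=\max_{o,o'\in\Omega_{\min}}H(o,o'),\quad m=\max\{D,m_0\}.$$

HAJEK [8] showed that logarithmic cooling concentrates on $\Omega_{\min}$ exactly when $\gamma\ge D$. CHIANG and CHOW [3] and CATONI [2] studied the size of the probabilities $P(t)_f$, and MICLO [13] studied schedules that cool too fast. Our subject is the difference $P(t)-\pi_{\beta_t}$. The main theorem of NOLTE and SCHRADER [15] states that for $\gamma=48c_{\max}$ and $t\ge(2/\Phi^2)^{16}$, where $\Phi$ is the conductance of $p_0$,

$$\chi^2(t+1)\le c(G)/\sqrt t \tag{1}$$

with a constant $c(G)$ depending on the instance.

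HOLLEY and STROOCK [10] proved that $\lambda_\beta$ has order $e^{-m\beta}$ and used this to bound the density of the process. Further spectral estimates are due to DEUSCHEL and MAZZA [6], DESAI and RAO [5] and, recently, COSTA ET AL. [4]. The natural outcome of the spectral gap method is an upper bound for $\chi^2(t)$ of order

$$\Delta_t^2\,\mathrm{Var}_{\pi_{\beta_t}}(c)/\lambda_{\beta_t}^2\;\asymp\; t^{-2+(2m-\delta)/\gamma}\qquad(\gamma>m). \tag{2}$$

HE ET AL. [9] bound a relative entropy from above by a transport cost, and need no spectral gap.

The closest work to ours is the adiabatic expansion of AVRON ET AL. [1]. It identifies the first order term of the lag when a fixed family of chains is traversed ever more slowly, with a remainder depending on the family. In annealing the gap may tend to zero. Moreover, the first order term can be far smaller than the gap suggests, so a remainder estimated through the gap may exceed it.

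We show that the first order term is correct up to a small *relative* error, at finite times and with an absolute constant. This holds once the run exceeds the relaxation time by the factor $L^4$ defined below, and apart from a controlled number of steps. We know of no earlier result of this kind.

As a consequence, for $\gamma>m$ and a unique global minimum,

$$\chi^2(t)\sim K\,t^{-\kappa},\qquad \kappa=2-\frac1\gamma\max_{f\notin\Omega_{\min}}\big(2d(f)-c(f)\big),\qquad K>0.$$

This is of smaller order than (2) unless a configuration of cost $\delta$ has depth $D$. We also treat several global minima and the range $\gamma\le m$.

## 2 Convergence Bounds

Throughout, $C$ denotes absolute constants that may change from line to line. Put

$$\tilde c_\beta=c-\pi_\beta(c),\qquad u_\beta=\sum_{j\ge1}p_\beta^{\,j}\,\tilde c_\beta,\qquad U_q(\beta)=|u_\beta|_{q,\beta}.$$

Thus $u_\beta(f)$ is the total expected excess cost that the chain at fixed temperature collects after starting at $f$. It does not depend on the schedule. Our main result reads as follows.

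**Theorem 1** *Let $t\ge2$, $0<\epsilon\le1$ and $1\le q\le\infty$. Put $\lambda=\min_{0\le\beta\le\beta_t}\lambda_\beta$ and*

$$L=\ln(nt)+c_{\max}\beta_t+|\ln(c_{\max}\Delta_2)|+\sum_{k=3}^t\Big|\ln\frac{\Delta_k}{\Delta_{k-1}}\Big|.$$

*The following holds for every instance and every initial distribution.*

*(a) For every schedule, all but at most $CL^4/(\epsilon\lambda)$ of the steps $s\in\{2,\dots,t\}$ satisfy*

$$|\ell_s-\Delta_su_{\beta_s}|_{q,\beta_s}\le\epsilon\,\Delta_sU_q(\beta_s).$$

*For $q=2$ this gives $(1-\epsilon)^2\le\chi^2(s)/(\Delta_sU_2(\beta_s))^2\le(1+\epsilon)^2$.*

*(b) If the schedule is logarithmic and $t\ge CL^4/(\epsilon\lambda)$, then*

$$|\ell_t-\Delta_tu_{\beta_t}|_{q,\beta_t}\le\epsilon\,\Delta_tU^*,\qquad U^*=\max\{U_q(\beta):\beta_t\le\beta\le\beta_t+1/c_{\max}\}.$$

If the increments are monotone, as for logarithmic, linear or geometric growth of $\beta_t$, the sum in $L$ equals $|\ln(\Delta_t/\Delta_2)|$. For the logarithmic schedule,

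$$L\le\ln n+(2+c_{\max}/\gamma)\ln t+|\ln(c_{\max}/\gamma)|.$$

As in adiabatic theory [1], we subtract the first order term and propagate the remainder. The difficulty is to compare the derivative $u'_\beta$ with $u_\beta$ itself. For this we continue $u_\beta$ to complex temperatures. The gap then enters the comparison only through its logarithm.

Call $\hat c(f,g)=\max\{c(f),c(g)\}$ the *height* of the edge $\{f,g\}$. The Dirichlet form is

$$\mathcal E_\beta(\phi)=\frac{\alpha}{2Z_\beta}\sum_{\{f,g\}}e^{-\beta\hat c(f,g)}|\phi(f)-\phi(g)|^2\ \ge\ \lambda_\beta\mathrm{Var}_{\pi_\beta}(\phi).$$

The matrix $Q_\beta=2p_\beta-I$ is stochastic and reversible. Hence $p_\beta$ has nonnegative spectrum, and both $p_\beta$ and $I-p_\beta$ are contractions of $L^q(\pi_\beta)$.

*Proof:* Rescale costs and temperatures so that $c_{\max}=1$. We may assume $t\ge\max\{3,1/(\epsilon\lambda)\}$, since otherwise there is nothing to prove. Then, for $2\le k\le t$ and $0\le\beta\le\beta_t+1$,

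$$\frac1{\epsilon\lambda}\le e^L,\qquad e^{-L}\le\Delta_k\le\beta_t\le L,\qquad \min_f\pi_\beta(f)\ge e^{-L}. \tag{3}$$

Also $\pi_{\beta'}\le e^{|\beta-\beta'|}\pi_\beta$. So norms at inverse temperatures at most $1$ apart agree up to a factor $e$, which we use without comment.

We begin with a lower bound for $U_q$.

**Lemma 2** *For $0<\beta\le\beta_t+1$ we have $|\tilde c_\beta^{\,2}|_{q,\beta}\le C(L^2+1/\beta)\,U_q(\beta)$. In particular, $U_q(\beta)\ge e^{-CL}$ for $\beta_2\le\beta\le\beta_t+1$.*

*Proof:* We omit the index $\beta$. By (3), $|\cdot|_\infty\le e|\cdot|_L$, so it suffices to treat $q\le L$. Let

$$\phi=\tilde c,\qquad \psi=\mathrm{sgn}(\phi)\,|\phi|^{2q-2}(1+|\phi|),\qquad \vartheta=1-\frac1{2q}.$$

Let $(X,Y)$ have distribution $\pi(f)Q(f,g)$, and put $W=(\psi(X)+\psi(Y))(\phi(X)+\phi(Y))$. Since $\psi$ is an odd increasing function of $\phi$, we have $W\ge0$. Reversibility gives $EW=4\pi(\psi\cdot p\phi)$.

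Let $B$ be the event that $\phi(X)\phi(Y)<0$ and $|\phi(Y)|>\vartheta|\phi(X)|$. Outside $B$, the two factors of $W$ have modulus at least $(1-\vartheta)|\phi(X)|^{2q-1}$ and $(1-\vartheta)|\phi(X)|$. Thus $W\ge|\phi(X)|^{2q}/(4q^2)$ there.

Now let $(f,g)$ be a pair in $B$, and let $f_-$ and $f_+$ be its cheaper and its dearer member. The pair has probability $\alpha\pi(f_+)$. Rejected proposals from $f_-$ to $f_+$ put mass

$$\alpha(\pi(f_-)-\pi(f_+))\ge\alpha\pi(f_+)\,\beta|\phi(f)|$$

on the event $X=Y=f_-$. On that event $W\ge4(\vartheta|\phi(f)|)^{2q-1}\ge|\phi(f)|^{2q-1}$. Each edge is used by at most two pairs, so $E[|\phi(X)|^{2q};B]\le(2/\beta)EW$.

Adding the two cases and applying Hölder's inequality,

$$|\phi^2|_q^q\le(4q^2+2/\beta)\,EW\le8(4q^2+2/\beta)\,|\phi^2|_q^{q-1}\,|p\phi|_q.$$

Finally $p\phi=(I-p)u$, so $|p\phi|_q\le U_q$. The second claim follows from (3), $\beta_2\ge\Delta_2$ and $\max|\phi|\ge1/2$. $\square$

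The next lemma is a vector-valued form of two classical facts: the estimate for logarithmic derivatives and the two-constants theorem.

**Lemma 3** *Let $F$ be holomorphic on the unit disc, with values in a finite-dimensional complex normed space. Suppose that $\|F\|\le1$, and that $\|F(x)\|\ge e^{-N}$ for $0\le x\le1/8$, where $N\ge1$. Then*

*(i) $\displaystyle\int_0^{1/8}\frac{\|F'(x)\|}{\|F(x)\|}\,dx\le CN^2$;*

*(ii) $\|F(z)\|\le e\sup_{0\le x<1}\|F(x)\|$ for $|z|\le1/(4N^2)$.*

*Proof:* (i) The function $\varphi=\ln\|F\|$ is subharmonic and nonpositive. By the Riesz representation [16, Section 4.5], it is the sum of a nonpositive harmonic function and a nonpositive Green potential. Absorbing the masses outside $|\zeta|\le1/2$ into the harmonic part, we obtain

$$\varphi(z)=-h(z)+\int_{|\zeta|\le1/2}\ln\Big|\frac{z-\zeta}{1-\bar\zeta z}\Big|\,d\nu(\zeta)\qquad(|z|<1/2),$$

with $h\ge0$ harmonic and $\nu$ a positive measure on $|\zeta|\le 1/2$.

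Setting $z=0$ shows that $h(0)\le N$ and that $\nu$ has mass at most $N/\ln2$. By Harnack's inequality, $|\nabla h|\le CN$ on $|z|\le3/8$. The same bound holds for the gradient of $\int\ln|1-\bar\zeta z|\,d\nu$. Using $\ln(1+y)\le y$, we get for $|z|,|z'|\le3/8$ with $F(z)\ne0$

$$\varphi(z')-\varphi(z)\le|z'-z|\,\Psi(z),\qquad \Psi(z)=CN+\int\frac{d\nu(\zeta)}{|z-\zeta|},$$

where we take $C\ge8$. For $|z|\le1/4$, Cauchy's estimate on the circle of radius $1/\Psi(z)$ now gives $\|F'(z)\|\le e\Psi(z)\|F(z)\|$.

On $|z|\le1/4$ we also have $\|F'\|\le2$ and $\|F''\|\le4$. Let $0\le x\le1/8$ and $0\le y\le y_0=e^{-N}/4$. Then $0<\|F(x+iy)\|\le2\|F(x)\|$ and $\|F'(x)\|\le\|F'(x+iy)\|+\|F(x)\|$. Therefore

$$\frac{\|F'(x)\|}{\|F(x)\|}\le1+2e\,\Psi(x+iy).$$

Integrate over $x$ and average over $y$. For each $\zeta$, the integral $\int_0^{1/8}dx/|x+iy-\zeta|$ is at most $C\ln(2/|y-\mathrm{Im}\,\zeta|)$, and the average of this over $y$ is at most $CN$. This proves (i).

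(ii) Write the supremum as $e^{-A}$, so that $0\le A\le N$. On the upper half disc, $\omega(z)=\frac2\pi\arg\frac{1+z}{1-z}$ is harmonic. It equals $0$ on the diameter and $1$ on the arc, and $\omega(z)\le2|z|$. The maximum principle gives $\ln\|F(z^2)\|\le-A+A\omega(z)\le-A+2N|z|$, which proves (ii). $\square$

**Lemma 4** *Let $\Lambda(\beta)=|u'_\beta|_{q,\beta}/U_q(\beta)$. Then $|u_\beta|_\infty\le e^{CL}$ on $[\beta_2,\beta_t]$, and*

$$\int_{\beta_2}^{\beta_t}\Lambda(\beta)\,d\beta\le CL^3. \tag{4}$$

*Moreover, there is an absolute constant $C_0\ge1$ such that every $\beta\in[\beta_2,\beta_t]$ with $\beta_t-\beta\le1/(C_0L^2)$ satisfies*

$$|u_\beta|_{q,\beta_t}\le CU^*,\qquad |u'_\beta|_{q,\beta_t}\le CL^2U^*. \tag{5}$$

*Proof:* Fix $\beta\in[\beta_2,\beta_t]$. For complex $z$ with $|z-\beta|<1/4$, define $p_z$, $Z_z$, $\pi_z$ and $\tilde c_z$ by the same formulas as before. For $0\le h\le1$ we have $|e^{-(z-\beta)h}-1|\le1/3$. Hence $|Z_z|\ge\frac23Z_\beta$, $|\pi_z|\le2\pi_\beta$ and $|\tilde c_z|\le3$. For every complex function $\phi$,

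$$\mathrm{Re}\sum_fe^{-zc(f)}\,\overline{\phi(f)}\,\big((I-p_z)\phi\big)(f)=\mathrm{Re}\,\frac\alpha2\sum_{\{f,g\}}e^{-z\hat c(f,g)}|\phi(f)-\phi(g)|^2\ge\frac23Z_\beta\,\mathcal E_\beta(\phi). \tag{6}$$

So the kernel of $I-p_z$ consists of the constants. Since $\pi_zp_z=\pi_z$, the matrix $I-p_z+\mathbf 1\pi_z$ is invertible. Thus

$$w_z=(I-p_z+\mathbf 1\pi_z)^{-1}\tilde c_z$$

is holomorphic, with $(I-p_z)w_z=\tilde c_z$ and $\pi_z(w_z)=0$. The function $u_z=w_z-\tilde c_z$ continues $u_\beta$.

Applying (6) to $\phi=w_z-\pi_\beta(w_z)$ gives $\frac23\lambda|\phi|_{2,\beta}^2\le4|\phi|_{2,\beta}$, that is, $|\phi|_{2,\beta}\le6/\lambda$. Since $w_z=\phi-\pi_z(\phi)$, (3) yields $|u_z|_\infty\le e^{CL}$.

By Lemma 2, we can apply Lemma 3 to $F(z)=e^{-CL}u_{\beta+z/4}$, with the norm $|\cdot|_{q,\beta}$ and with $N=O(L)$. Part (i) bounds the integral of $\Lambda$ over $[\beta,\beta+1/32]$ by $CL^2$. At most $CL$ such intervals cover $[\beta_2,\beta_t]$, which gives (4). Part (ii) at $\beta=\beta_t$, followed by Cauchy's estimate, gives (5). $\square$

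We now turn to the inhomogeneous chain. Put $v_k=\Delta_ku_{\beta_k}$ and $\kappa_k=\Delta_k(L^2+1/\beta_k)$.

**Lemma 5** *There is a positive integer $\tau\le CL/\lambda$ with the following property. If $\tau+2\le s\le t$ and $\beta_s-\beta_{s-\tau}\le1$, then, in the norm $|\cdot|=|\cdot|_{q,\beta_s}$,*

$$|\ell_s-v_s|\le\frac\epsilon2|v_s|+C\sum_{k=s-\tau+1}^s\Big(|v_k-v_{k-1}|+\kappa_k\big(|v_k|+|v_{k-1}|\big)\Big).$$

*Proof:* We write the index $k$ for $\beta_k$. Let $r_k=\pi_{k-1}/\pi_k=e^{\Delta_k\tilde c_k}/\pi_k(e^{\Delta_k\tilde c_k})$. By reversibility,

$$\ell_k=p_k(r_k\ell_{k-1}+r_k-1). \tag{7}$$

Subtracting $v_k=p_k(v_k+\Delta_k\tilde c_k)$, we obtain

$$\ell_k-v_k=A_k(\ell_{k-1}-v_{k-1})+p_kb_k,$$

where

$$A_k\phi=p_k(r_k\phi),\qquad b_k=(r_k-1)v_{k-1}+(v_{k-1}-v_k)+(r_k-1-\Delta_k\tilde c_k).$$

For $\Delta_k\le1$, Taylor's formula gives the pointwise bounds

$$|r_k-1|\le2\Delta_k,\qquad |r_k-1-\Delta_k\tilde c_k|\le C\Delta_k^2\big(\tilde c_k^{\,2}+\pi_k(\tilde c_k^{\,2})\big). \tag{8}$$

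By Lemma 2, $|b_k|$ is therefore at most $C$ times the $k$-th summand in the claim.

As a map from $L^q(\pi_{k-1})$ to $L^q(\pi_k)$, the operator $A_k$ has norm at most $e^{\Delta_k}$. It maps functions of mean zero to functions of mean zero. On these its norm for $q=2$ is at most $e^{\Delta_k-\lambda}$.

Iterate the recursion from $s-\tau$ to $s$. The terms $b_k$ produce the stated sum. The function $\ell_{s-\tau}-v_{s-\tau}$ has mean zero, and it is bounded by $e^{CL}$ by (3) and Lemma 4. Its contribution is thus at most $e^{CL-\lambda\tau}$. On the other hand, $\epsilon|v_s|\ge e^{-CL}$ by (3) and Lemma 2. It remains to take $\tau=\lceil C_1L/\lambda\rceil$ with $C_1$ large. $\square$

We can now prove (a). For $3\le k\le t$ let

$$\eta_k=\kappa_k+\Big|\ln\frac{\Delta_k}{\Delta_{k-1}}\Big|+\int_{\beta_{k-1}}^{\beta_k}\Lambda(\beta)\,d\beta.$$

Since $\Delta_k/\beta_k\le\ln(\beta_k/\beta_{k-1})$, (3) and (4) give $\sum_k\eta_k\le CL^3$.

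Call $s\ge\tau+2$ *good* if $\sum_{k=s-\tau+1}^s\eta_k\le\epsilon/C_2$, where $C_2$ is a large absolute constant. Each $\eta_k$ occurs in at most $\tau$ of these sums. So at most $\tau+C\tau L^3/\epsilon\le CL^4/(\epsilon\lambda)$ steps are not good.

Let $s$ be good. Then $\beta_s-\beta_{s-\tau}\le1$. Over this range $\ln\Delta_k$ varies by at most $1$, and $\ln|u_\beta|$ varies by at most $C\int\Lambda\le C$. Hence $|v_k|\le C|v_s|$ for $s-\tau\le k\le s$, and

$$|v_k-v_{k-1}|\le|\Delta_k-\Delta_{k-1}|\,|u_{\beta_k}|+\Delta_{k-1}\int_{\beta_{k-1}}^{\beta_k}|u'_\beta|\,d\beta\le C\eta_k|v_s|$$

for $s-\tau<k\le s$. Lemma 5 gives $|\ell_s-v_s|\le(\epsilon/2+C\epsilon/C_2)|v_s|$, and (a) follows.

For (b), note that $1/\gamma\le\beta_t\le L$, and that the hypothesis gives $\tau+2\le t/2$. For $t/2\le k\le t$ we have

$$\Delta_k\le C\Delta_t\le CL/t,\qquad |\Delta_k-\Delta_{k-1}|\le C\Delta_t/t,\qquad \kappa_k\le CL^3/t.$$

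Thus $\beta_t-\beta_{t-\tau}\le CL\tau/t\le1/(C_0L^2)$, if the constant in the hypothesis is large enough. By (5), each summand in Lemma 5 with $s=t$ is at most $C(L^3/t)\Delta_tU^*$. Together they contribute at most $CL^4\Delta_tU^*/(\lambda t)\le\frac\epsilon2\Delta_tU^*$. This completes the proof of Theorem 1. $\square$

To apply the theorem we need the sizes of $\lambda_\beta$ and $U_q(\beta)$. From now on $c_{\max}$ is arbitrary again. As in [10], the Cauchy–Schwarz inequality along an optimal path gives

$$(\phi(f)-\phi(g))^2\le\frac{2nZ_\beta}{\alpha}\,e^{\beta H(f,g)}\,\mathcal E_\beta(\phi). \tag{9}$$

Take $g\in\Omega_{\min}$, so that $H(f,g)-c(f)\le m$, and sum against $\pi_\beta(f)$. This gives the first of the two standard bounds

$$\lambda_\beta\ge\frac{\alpha}{2n^2}\,e^{-m\beta},\qquad \lambda_\beta\ge\lambda_0\,e^{-c_{\max}\beta}. \tag{10}$$

The second follows by comparing the Dirichlet form and the variance with those at $\beta=0$. Define

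$$\rho_q^-=\max_{f\notin\Omega_{\min}}\big(d(f)-c(f)/q\big),\qquad \rho_q^+=\max\{\rho_q^-,\,m_0-\delta\}.$$

These two numbers coincide if the global minimum is unique.

**Proposition 6** *We have*

$$\frac{\delta}{4n^2}\,e^{\beta\rho_q^-}\le U_q(\beta)\le\frac{8n^3c_{\max}}{\alpha}\,e^{\beta\rho_q^+}.$$

*The upper bound holds for all $\beta\ge0$, and the lower bound holds if $e^{\beta\delta}\ge4nc_{\max}/\delta$. Moreover, there are $K_q>0$ and $\rho_q\in[\rho_q^-,\rho_q^+]$ with $U_q(\beta)\sim K_qe^{\beta\rho_q}$ as $\beta\to\infty$.*

*Proof:* We omit the index $\beta$. For $f,g\notin\Omega_{\min}$, let $G(f,g)\pi(g)$ be the expected number of visits to $g$, starting from $f$, before the chain hits $\Omega_{\min}$. We use three standard facts (see [12, Chapter 9]): $G$ is symmetric, $0\le G(f,g)\le G(g,g)$, and $G(f,f)$ is the maximum of $\phi(f)^2/\mathcal E(\phi)$ over nonzero $\phi$ vanishing on $\Omega_{\min}$. They imply

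$$\frac2n\,e^{\beta d(f)}\le\pi(f)G(f,f)\le\frac{2n}\alpha\,e^{\beta d(f)}. \tag{11}$$

The upper bound comes from (9). For the lower bound take the indicator of $\{f\}\cup\{g:H(f,g)<c(f)+d(f)\}$. At most $n/\alpha$ edges leave this set, and each has height at least $c(f)+d(f)$.

Any function $\phi$ splits as $\phi^0+\phi^1$. Here $\phi^1$ is the harmonic extension of $\phi|_{\Omega_{\min}}$, and

$$\phi^0(f)=\sum_{g\notin\Omega_{\min}}G(f,g)\,\pi(g)\,\big((I-p)\phi\big)(g)\qquad(f\notin\Omega_{\min}).$$

For the upper bound let $w=u+\tilde c$, so that $(I-p)w=\tilde c$ and $u=pw$. If $f'$ is the cheaper of $f$ and $g$, then

$$\pi(f)^{1/q}\pi(g)G(f,g)\le\pi(f')^{1+1/q}G(f',f')\le\frac{2n}\alpha\,e^{\beta\rho_q^-}.$$

Hence $|w^0|_q\le2n^3\alpha^{-1}c_{\max}e^{\beta\rho_q^-}$.

Next let $o\ne o'$ be global minima, and let $\phi$ be the probability of hitting $o'$ before $o$. The function $(I-p)\phi$ is supported on $\{o,o'\}$, and reversibility gives

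$$w(o')-w(o)=\pi(\phi\,\tilde c)/\mathcal E(\phi). \tag{12}$$

Here $|\pi(\phi\,\tilde c)|\le\pi(c)\le nc_{\max}e^{-\beta\delta}/Z$. By (9), $|w(o')-w(o)|\le2n^2\alpha^{-1}c_{\max}e^{\beta(m_0-\delta)}$. The upper bound now follows from $U_q\le|w|_q\le2|w-w(o)|_q$ and the maximum principle for $w^1$.

For the lower bound, the hypothesis gives $\pi(c)\le\delta/4$. Outside $\Omega_{\min}$ we therefore have $(I-p)u=p\tilde c\ge c/2-\pi(c)\ge\delta/4$. By (11), $u^0(f)\ge\frac{\delta}{2n}e^{\beta d(f)}$. On the other hand,

$$\pi(f)^{1/q}u^0(f)\le\pi(f)^{1/q}\Big(|u(f)|+\max_{o\in\Omega_{\min}}|u(o)|\Big)\le2U_q.$$

Since $\pi(f)^{1/q}\ge e^{-\beta c(f)/q}/n$, the lower bound follows.

Finally, by Cramer's rule, every coordinate of $u_\beta$ and of $\pi_\beta$ is a quotient of finite sums of real exponentials in $\beta$. Their leading terms give $K_q$ and $\rho_q$. $\square$

With several global minima, both ends of $[\rho_q^-,\rho_q^+]$ occur. Take $h>\delta$ and a path with costs $(\delta,0,h,0)$. The numerator in (12) has order $e^{-\beta\delta}$ and the denominator has order $e^{-\beta h}$, so $\rho_q=h-\delta$. On the path with costs $(\delta,0,h,0,\delta)$ the numerator vanishes by symmetry, so $\rho_q=-\delta/q$.

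**Corollary 7** *Let the schedule be logarithmic with $\gamma>m$. For every initial distribution and every $1\le q\le\infty$,*

$$|\ell_t|_{q,\beta_t}\sim\frac{K_q}{\gamma}\,t^{-1+\rho_q/\gamma}.$$

*Moreover, whenever $t^{1-m/\gamma}\ge Cn^2L^4/\alpha$,*

$$|\ell_t|_{q,\beta_t}\le\frac{Cn^3c_{\max}}{\alpha\gamma}\,t^{-1+\rho_q^+/\gamma}.$$

*Proof:* We have $L=O(\ln t)$, and $1/\lambda=O(t^{m/\gamma})$ by (10). So Theorem 1(b) applies with $\epsilon\to0$. By Proposition 6, $U^*=O(U_q(\beta_t))$. Since $\Delta_t\sim1/(\gamma t)$, the first claim follows. For the second take $\epsilon=1$, and use (10), Proposition 6 and $\rho_q^+\le c_{\max}$. $\square$

The case $q=2$ is the sharp form of (1). The case $q=\infty$ concerns the maximum norm, whose study is suggested in [15]. For a unique global minimum, it shows that the largest relative error of a single probability has exact order $t^{-1+D/\gamma}$.

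For $\gamma\le m$ the start need not be forgotten, and a second exponent appears. For each value $h$ of $c$, let $\mathcal F_h$ be the set of real functions $\psi$ such that

- $\psi=0$ on $\{c<h\}$, and $\sum_{c(f)=h}\psi(f)^2=1$;
- $\psi$ is constant along every edge of height less than $h+\gamma$;
- $\sum_{f\in\Omega_{\min}}\psi(f)=0$, in case $h=0$.

Put

$$\mu=\min_h\ \inf_{\psi\in\mathcal F_h}\Big[\frac\alpha2\sum_{\{f,g\}:\ \hat c(f,g)=h+\gamma}(\psi(f)-\psi(g))^2-\frac h{2\gamma}\Big],\qquad \theta=1-\frac{\rho_2}\gamma.$$

Let $\bar\chi^2(t)$ be the maximum of $\chi^2(t)$ over all initial distributions.

**Proposition 8** *Let the schedule be logarithmic with $0<\gamma\le m$. Then $\mu$ is finite, and the following holds with constants depending on the instance and on $\gamma$.*

*(a) If $\gamma<m$, then $\mu\le0$ and $\bar\chi^2(t)\asymp t^{-2\mu}$.*

*(b) If $\gamma=m$ and $\mu\ne\theta$, then $\bar\chi^2(t)\asymp t^{-2\min\{\mu,\theta\}}$.*

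*(c) If $\gamma=m$ and $\mu=\theta$, then $\bar\chi^2(t)$ lies between positive multiples of $t^{-2\mu}$ and $t^{-2\mu}\ln^2t$.*

*Proof:* Suppose $\gamma\le D$, and let $f$ be a cheapest configuration with $d(f)\ge\gamma$. The set $\{g:H(f,g)<c(f)+\gamma\}$ contains no cheaper configuration, since that one would have depth greater than $\gamma$. So a multiple of its indicator lies in $\mathcal F_{c(f)}$. Suppose instead $\gamma\le m_0$. For a suitable global minimum $o$, the indicator of $\{g:H(o,g)<\gamma\}$, centered and normalized on $\Omega_{\min}$, lies in $\mathcal F_0$. Thus $\mu$ is finite.

If $\gamma<m$, repeat this with $d(f)>\gamma$ and with "$\le$" in the two sets. The edge sum then vanishes, so $\mu\le0$.

In the rest of the proof, a real index $x$ stands for $\beta=\ln(x)/\gamma$, and $r_x=\pi_{x-1}/\pi_x$.

*Step 1.* We show that

$$\mu_x:=\min\Big\{x\,\mathcal E_x(\phi)-\frac{\pi_x(c\phi^2)}{2\gamma}\ :\ \pi_x(\phi)=0,\ \pi_x(\phi^2)=1\Big\}\longrightarrow\mu. \tag{13}$$

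For $\psi\in\mathcal F_h$ we have $\pi_x(\psi^2)\sim x^{-h/\gamma}/Z_x$ and $\pi_x(\psi)^2=o(x^{-h/\gamma})$. Centering and normalizing $\psi$, we see that the expression in (13) tends to the bracket in the definition of $\mu$. Hence $\limsup\mu_x\le\mu$.

Conversely, take minimizers $\phi_x$ along a sequence that realizes $\liminf\mu_x$. Then $x\mathcal E_x(\phi_x)$ is bounded. For each $h$, the function $\psi_x^h=(x^{-h/\gamma}/Z_x)^{1/2}\phi_x$ satisfies

$$1=\sum_fx^{(h-c(f))/\gamma}\psi^h_x(f)^2,\qquad x\mathcal E_x(\phi_x)=\frac\alpha2\sum_{\{f,g\}}x^{(h+\gamma-\hat c(f,g))/\gamma}\big(\psi_x^h(f)-\psi_x^h(g)\big)^2.$$

So $\psi_x^h$ is bounded on all configurations joined to $\{c\le h\}$ by edges of height at most $h+\gamma$. Pass to a subsequence on which it converges there for every $h$, and extend the limit $\psi^h$ by zero.

The numbers $w_h=\sum_{c(f)=h}\psi^h(f)^2$ sum to $1$, and $\pi_x(c\phi_x^2)\to\sum_hhw_h$. If $w_h>0$, the two identities show that $\psi^h/\sqrt{w_h}\in\mathcal F_h$; for $h=0$ we also use $\pi_x(\phi_x)=0$. An edge has height $h+\gamma$ for at most one $h$. Therefore $\liminf\mu_x\ge\sum_hw_h\mu=\mu$.

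*Step 2.* We use coordinates $y=\sqrt{\pi_x}\,\phi$, with the Euclidean norm $|\cdot|$. Let $S_x$ be the matrix of $\phi\mapsto p_x\phi-\pi_x(\phi)$. It is symmetric and positive semidefinite. Put $R_x=\mathrm{diag}(\sqrt{r_x})$ and $M_x=S_xR_x$. By (7), the vector $y_t=\sqrt{\pi_t}\,\ell_t$, for which $|y_t|^2=\chi^2(t)$, satisfies

$$y_t=M_ty_{t-1}+a_t,\qquad a_x=S_x\big(\sqrt{\pi_x}\,(r_x-1)\big). \tag{14}$$

By (8), $|a_x|=O(x^{-1-\delta/(2\gamma)})$. Also

$$R_x=I+\frac{\mathrm{diag}(c)}{2\gamma x}+o(1/x),\qquad R_x-R_{x-1}=O(x^{-2}).$$

The matrix $M_x$ is self-adjoint for the norm $\|y\|_x=\langle y,R_xy\rangle^{1/2}$, and consecutive norms differ by a factor $1+O(x^{-2})$. Its operator norm $\sigma_x$ is the largest eigenvalue of $S_x^{1/2}R_xS_x^{1/2}$.

For a unit vector $y=\sqrt{\pi_x}\,\phi$ orthogonal to $\sqrt{\pi_x}$, we have $|S_x^{1/2}y|^2=1-\mathcal E_x(\phi)$ and $|S_x^{1/2}y-y|^2\le\mathcal E_x(\phi)$. The optimizers for $\sigma_x$ and for $\mu_x$ both have $\mathcal E_x=O(1/x)$. Hence (13) gives $x(1-\sigma_x)\to\mu$.

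We now use a theorem of MILLER [14]; see also [7, Section 4]. Call a function *definable* if its graph is given by a first order formula in real constants, $+$, $\cdot$, $<$ and real powers. A definable real function of $x$ is eventually monotone, and it is eventually zero or asymptotic to a nonzero multiple of a power of $x$. Points can be chosen definably from definable families of nonempty sets. In particular, a bounded definable vector function converges, and its increments over the integers are summable.

All our matrices are definable. So $\sigma_x=1-\mu/x+O(x^{-1-\eta})$ for some $\eta>0$. Uniformly for large $s\le t$, it follows that

$$\|M_t\cdots M_{s+1}\|=O\big((s/t)^\mu\big),\qquad \sigma_{s+1}\cdots\sigma_t\asymp(s/t)^\mu. \tag{15}$$

Choose definably an eigenvector $\mathbf e_x$ for $\sigma_x$ with $\|\mathbf e_x\|_x=1$. The map $M_k/\sigma_k$ is a contraction for $\|\cdot\|_k$ and fixes $\mathbf e_k$. Hence

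$$\Big\|\frac{M_t\cdots M_{s+1}\mathbf e_s}{\sigma_{s+1}\cdots\sigma_t}-\mathbf e_t\Big\|_t=O\Big(\sum_{k>s}|\mathbf e_k-\mathbf e_{k-1}|\Big),$$

and this is at most $1/2$ for a fixed large $s$.

The signed measure $\sqrt{\pi_s}\,\mathbf e_s$ has total mass zero. The matrices $p_2,\dots,p_s$ are invertible, because they are irreducible and diagonally dominant, strictly so in a row with an uphill move. So this measure is a multiple of the difference of the distributions at time $s$ from two suitable starts. By (14) and (15), $\bar\chi^2(t)$ is at least a positive multiple of $t^{-2\mu}$.

If $\mu\le0$, then $\sum_kk^\mu|a_k|<\infty$, and (14) and (15) give $|y_t|=O(t^{-\mu})$ uniformly in the start. This proves (a).

*Step 3.* Let $\gamma=m$. By (10), $\|(I-S_x)^{-1}\|=O(x)$. Put $\xi_x=x^\theta(I-S_x)^{-1}a_x$. We claim that $|\xi_x|\to K_2/\gamma$.

Write $\Delta=\gamma^{-1}\ln(x/(x-1))$ and $\Delta'=(e^{\Delta\delta}-1)/(\delta\,\pi_x(e^{\Delta c}))$, so that $\Delta'\sim1/(\gamma x)$. The function $r_x-\Delta'c$ is constant on $\{c\le\delta\}$, and it differs from this constant by $O(x^{-2})$ elsewhere. Therefore

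$$|r_x-1-\Delta'\tilde c_x|_{2,x}=o\big(x^{-2-\delta/(2\gamma)}\big).$$

Since $\rho_2\ge-\delta/2$, we get $(I-S_x)^{-1}a_x=\Delta'\sqrt{\pi_x}\,u_x+o(x^{-\theta})$. Proposition 6 now proves the claim. In particular, the increments of $\xi_x$ are summable.

Suppose $\mu\le\theta$, and let $z_t=y_t-t^{-\theta}\xi_t$. By (14),

$$z_t=M_tz_{t-1}+O\big(t^{-\theta}(1/t+|\xi_t-\xi_{t-1}|)\big).$$

Then (15) gives $|y_t|=O(t^{-\mu})$ if $\mu<\theta$, and $|y_t|=O(t^{-\mu}\ln t)$ if $\mu=\theta$.

Suppose finally that $\mu>\theta$, and let $M'_x=(x/(x-1))^\theta M_x$. Then $M'_x-S_x=O(1/x)$ and $\|(I-M'_x)^{-1}\|=O(x)$. So the matrix $(I-M'_x)^{-1}(I-S_x)$ and its inverse are bounded. The definable vector $\xi'_x=(I-M'_x)^{-1}(I-S_x)\xi_x$ therefore has a nonzero limit and summable increments. By (14),

$$t^\theta y_t-\xi'_t=M'_t\big((t-1)^\theta y_{t-1}-\xi'_{t-1}\big)+M'_t(\xi'_{t-1}-\xi'_t).$$

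By (15), products of the $M'_k$ are $O((s/t)^{\mu-\theta})$. Hence $t^\theta y_t-\xi'_t\to0$, uniformly in the start. This completes (b) and (c). $\square$

We close with the application considered in [15], the traveling salesman problem on $k$ cities with distances in $\{1,2\}$, not all tours having the same length. The configurations are the orderings of the cities. A move reverses a segment, so $\alpha=1/\binom k2$.

**Corollary 9** *For this problem let $\gamma=48c_{\max}$. In Theorem 1(a) there are at most $Ck^4(k\ln k+\ln t)^4\,t^{1/48}/\epsilon$ exceptional steps. Moreover, $\chi^2(t)\le Ck^8\,t^{-47/24}$ for all $t\ge Ck^9$.*

*Proof:* The graph is a Cayley graph of diameter at most $k$. Write a uniform random permutation as a product of at most $k$ reversals and apply the Cauchy–Schwarz inequality. This gives the usual bound $\lambda_0\ge\alpha/(2k^2)\ge k^{-4}$. By (10), $\lambda\ge k^{-4}t^{-1/48}$. Also $L\le C(k\ln k+\ln t)$, which proves the first claim. For the second use Theorem 1(b) with $\epsilon=1$, together with $U_2(\beta)\le c_{\max}/\lambda_\beta$. $\square$

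## 3 Concluding remarks

The distance bounded in (1) can be computed rather than only bounded. Apart from the exceptional steps, it is the squared product of the cooling speed and a function of the temperature alone. Under logarithmic cooling, its worst-start exponent is given for every $\gamma$ by Corollary 7 and Proposition 8. These results describe the algorithm and do not accelerate it: under logarithmic cooling the Gibbs distribution itself may need exponentially many steps to concentrate on the optima.

The dependence on $\lambda$ in Theorem 1(a) has the right exponent. Take an instance with $m>0$. Since $\rho_2\le m-\delta/2$, we have $\Delta_sU_2(\beta_s)\to0$ for $\gamma$ slightly below $m$. By Proposition 8(a), however, $\bar\chi^2(s)$ stays away from zero. By convexity this maximum is attained at one of the $n$ deterministic starts. So for one of them a fixed fraction of the first $t$ steps is exceptional, while $1/\lambda=O(t^{m/\gamma})$. Letting $\gamma$ approach $m$ shows that $1/\lambda$ cannot be replaced by a smaller power of it, whatever power of $L$ is allowed.

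We have not tried to optimize the factor $L^4$, and the logarithm in Proposition 8(c) is left undecided. Finally, Theorem 1 says nothing about runs shorter than the relaxation time. The upper bounds of [9] can be small for such runs, and it would be interesting to find a two-sided estimate there as well.
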